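# An elementary proof of the oracle inequality for the derivatives of a stationary density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmisser estimates the $j$th derivative of the stationary density of a β-mixing process, sampled with a fixed or small step $\Delta$, by a penalized least-square method. She shows that the selected estimator does as well as the best bias-variance compromise, up to a constant factor and a remainder of order $1/(n\wedge n\Delta)$. We give a short and self-contained proof of this result, on a compact set and on $\mathbb R$, under the same mixing conditions and with a penalty of the same form. It uses neither Talagrand's inequality, nor Berbee's coupling, nor Viennet's covariance inequality. They are replaced by the definition of the β-mixing coefficient and by elementary bounds on the increments of $x\mapsto\sqrt{1+\|x\|^2}$.

**Key words:** derivatives of a density, β-mixing, model selection, oracle inequality

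**AMS Classification:** 62G05, 60G10, 60E15

## 1 Introduction

Let $(X_t)_{t\ge0}$ be a strictly stationary β-mixing process with marginal density $f$. We wish to recover $f^{(j)}$ from $X_\Delta,\dots,X_{n\Delta}$ without knowing its regularity. Schmisser [15] computes a least-square estimator on each space of an increasing sequence and selects one of them with a penalty. Her main result (Theorems 2.3 and 2.4 of [15]) is an oracle inequality, from which the adaptive rates follow. This inequality is the subject of the present note. The estimators specific to diffusions, also studied in [15], are not considered.

The earlier proofs of such inequalities that we know share one scheme. For independent data, Birgé and Massart [6] control the empirical process by the concentration inequality of Talagrand [16]. For β-mixing data and $j=0$, Comte and Merlevède [7] first make blocks of observations independent with the coupling of Berbee [4], and bound the variances with the inequality of Viennet [17]. Lerasle [11] obtains better constants and a bound in probability with the same tools, and Schmisser [15] applies them to derivatives. Asin and Johannes [3] study another selection rule, again through coupling and Talagrand's inequality.

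Our proof needs none of these three results. The quantity to control is the Euclidean norm of a sum of blocks. We follow a smoothed version of this norm as the blocks are added one at a time. Its increments are bounded real variables, so the inequality $e^z\le1+z+z^2$ provides all the concentration that is needed. The dependence only shifts their conditional means, by an amount which is read directly from the definition of the mixing coefficient.

Several ingredients come from elsewhere. Juditsky and Nemirovski [10] treat vector martingales through the increments of a smoothed norm; see also Luo *et al.* [12], and Rakhlin and Sridharan [14] for a related pathwise reduction. The scalar step is that of Freedman [8], in the form used by Beygelzimer *et al.* [5]. Agarwal and Duchi [2] and Abélès *et al.* [1] handle mixing data by comparing conditional laws with the marginal law. The block length, and the deterministic argument of Section 3.3, follow [6] and [15]. Our contribution is to combine these ideas in Lemma 3.1 and to show that this lemma suffices.

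It matters that the exponent in Lemma 3.1 is governed by the largest variance in one direction. The total variance, which appears in the Bernstein inequality of Pinelis [13], would not give a summable remainder. For martingales, Janz [9] proves sharper inequalities which also separate the two variances, by a more elaborate method.

Section 2 describes the estimator and states the theorems. Section 3 contains the whole proof. The Appendix, on which the proof does not depend, concerns the constant in the remainder.

## 2 Adaptive estimation of a derivative of the stationary density

### 2.1 Model and assumptions

The order $j\ge0$ is fixed, and $g:=f^{(j)}$ is estimated on a set $A$, which is a compact interval or $\mathbb R$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(A)$. Functions defined on $A$ are extended by $0$. Let us set
$$T=n\wedge n\Delta,\qquad\text{so that}\qquad \frac1T=\frac1n\Big(1\vee\frac1\Delta\Big).$$

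For two random vectors, $\beta(\zeta,\zeta')=\sup_E|P_{(\zeta,\zeta')}(E)-P_\zeta\otimes P_{\zeta'}(E)|$. Thus, for any bounded measurable function $h$,
$$\Big|\mathbb E\,h(\zeta,\zeta')-\int h\,d(P_\zeta\otimes P_{\zeta'})\Big|\le2\beta(\zeta,\zeta')\sup|h|.\tag{2.1}$$
The mixing coefficient $\beta_X(t)$ is the supremum of $\beta(\zeta,\zeta')$ over $s\ge0$, over functions $\zeta$ of $(X_r)_{r\le s}$ and over functions $\zeta'$ of $(X_r)_{r\ge s+t}$. It is nonincreasing in $t$.

**Assumption M1.** *The process is strictly stationary, and one of the following bounds holds for all $t\ge0$:*
$$\beta_X(t)\le\beta_0(1+t)^{-(1+\theta)}\ \text{ with }\theta>3,\qquad\text{or}\qquad\beta_X(t)\le\beta_0e^{-\theta t}\ \text{ with }\theta>0.$$

**Assumption M2.** *The density $f$ is $j$ times differentiable, and $f,\dots,f^{(j)}$ belong to $L^1(A)\cap L^2(A)$.*

Let $S_0\subsetneq S_1\subsetneq\cdots$ be nonzero linear subspaces of $L^2(A)$. The estimators are computed on finite dimensional spaces $F_m\subset S_m$.

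- On a compact set, $F_m=S_m$ and $D_m=\dim S_m$.
- On $\mathbb R$, $D_m=2^m$ and $F_m$ is the truncated space $S_{m,N}$ of [15], spanned by finitely many basis functions of $S_m$, with truncation level $N=T$.

In both cases the $D_m$ are distinct positive integers. The orthogonal projections of $g$ on $S_m$ and $F_m$ are denoted by $g_m$ and $\bar g_m$.

**Assumption S1 : Regularity of the subspaces.**

1. *Any $t\in F_m$ is piecewise $\mathscr C^j$, and its derivatives up to order $j$ are in $L^2(A)$. For $i<j$, $t^{(i)}$ is continuous and tends to $0$ at both ends of $A$.*
2. *There exist constants $\psi_j$ and $\chi_j$ such that, for all $m$ and all $t\in S_m$,*
$$\|t^{(j)}\|_\infty^2\le\psi_jD_m^{2j+1}\|t\|^2\qquad\text{and}\qquad\|t^{(j)}\|^2\le\chi_jD_m^{2j}\|t\|^2.$$

**Assumption S2 : Truncation on $\mathbb R$.** *There exists a constant $c_g$ such that $\|g_m-\bar g_m\|^2\le c_g2^m/T$.*

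All these conditions follow from Assumptions M1–M3 of [15], together with her Assumption S1 on a compact set or her Assumption S2 on $\mathbb R$.

### 2.2 Construction of the estimator

Let $\hat g_m$ be the minimiser over $F_m$ of the contrast
$$\gamma_n(t)=\|t\|^2-\frac{2(-1)^j}{n}\sum_{k=1}^nt^{(j)}(X_{k\Delta}).$$
The collection of models is $\mathscr M_n=\{m,\ D_m\le\mathscr D_n\}$, where $\mathscr D_n^{2j+2}\le T$. It is assumed nonempty, so $T\ge1$. For a penalty such that
$$pen(m)\ge\kappa\beta_0\psi_j\frac{D_m^{2j+1}}{n}\Big(1\vee\frac1{\theta\Delta}\Big),\tag{2.2}$$
the adaptive estimator is
$$\tilde g=\hat g_{\hat m},\qquad\hat m\in\arg\min_{m\in\mathscr M_n}\big[\gamma_n(\hat g_m)+pen(m)\big].$$

### 2.3 Risk of the adaptive estimator

We take the universal constant $\kappa=6400$, which we have not tried to optimise.

**Theorem 2.1 : Oracle inequality on a compact set** ([15], Theorem 2.3).
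*Under Assumptions **M1**, **M2** and **S1**, for all $n$ and $\Delta$,*
$$\mathbb E\|\tilde g-g\|^2\le C\inf_{m\in\mathscr M_n}\big(\|g_m-g\|^2+pen(m)\big)+\frac cn\Big(1\vee\frac1\Delta\Big),\tag{2.3}$$
*where $C=4$ and $c$ depends only on $\psi_j,\beta_0,\theta$ and on $j,\chi_j,\|f\|$.*

**Theorem 2.2 : Oracle inequality on $\mathbb R$** ([15], Theorem 2.4).
*Under Assumptions **M1**, **M2**, **S1** and **S2**, inequality (2.3) holds on $A=\mathbb R$, with $c$ depending also on $c_g$. One can take $C=5$ if $j\ge1$, and $C=4+3c_g(1\vee\theta)/(\kappa\beta_0\psi_0)$ if $j=0$.*

*Remark 2.1.* The statements in [15] only name $\psi_j,\beta_0,\theta$ among the parameters of $c$. The others are implicit there: her proof bounds $\mathbb E[t^{(j)}(X_0)^2]$ by $D_m^{2j}\|t\|^2$ times a constant which involves $f$ and $\chi_j$. The Appendix shows that $\|f\|$ cannot be dropped from Theorem 2.1. On $\mathbb R$, the constant $C$ and the constant in the penalty are left unspecified in [15].

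*Remark 2.2.* On $\mathbb R$, take equality in (2.2) and $\mathscr D_n=T^{1/(2j+2)}$. Suppose that $\|g_m-g\|^2=O(2^{-2m\alpha})$, as is the case for $g\in\mathscr B^\alpha_{2,\infty}$ and sufficiently regular wavelets. If $\alpha\ge1/2$, the largest $m$ with $2^m\le T^{1/(2\alpha+2j+1)}$ belongs to $\mathscr M_n$, and (2.3) gives the rate $T^{-2\alpha/(2\alpha+2j+1)}$.

## 3 Proofs

### 3.1 A deviation lemma

**Lemma 3.1 : Norm of a sum of weakly dependent vectors.**
*Let $B_1,\dots,B_p$ be centred random vectors in a Euclidean space, and let $0<b\le\delta$. Assume that $\|B_i\|\le b$ and $\beta\big((B_1,\dots,B_{i-1}),B_i\big)\le\varepsilon$ for all $i$, and that*
$$\sum_{i=1}^p\mathbb E\|B_i\|^2\le1,\qquad\sum_{i=1}^p\sup_{\|u\|\le1}\mathbb E\langle u,B_i\rangle^2\le\delta.$$
*Then*
$$\mathbb E\big(\|B_1+\dots+B_p\|-5\big)_+^2\le2\delta^2e^{-1/\delta}+32(pb)^2\varepsilon.$$

*Proof.* **One increment.** Let us set $U(x)=\sqrt{1+\|x\|^2}$. This function is convex, and its gradient $u=x/U(x)$ has norm at most $1$. The increment $\xi=U(x+y)-U(x)$ satisfies
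$$|\xi|\le\|y\|\qquad\text{and}\qquad0\le\xi-\langle u,y\rangle\le\|y\|^2/2.$$
The last inequality is $\sqrt{a+s}\le\sqrt a+s/(2\sqrt a)$, with $a=U(x)^2\ge1$ and $s=2\langle x,y\rangle+\|y\|^2$. Factoring the difference of squares gives $\xi^2-\langle u,y\rangle^2\le\|y\|^3$. For $\|y\|\le b$, the function $h(x,y):=\xi+\xi^2/\delta$ therefore satisfies
$$|h(x,y)|\le2b\qquad\text{and}\qquad h(x,y)\le\langle u,y\rangle+\frac32\|y\|^2+\frac{\langle u,y\rangle^2}{\delta}.$$
As the $B_i$ are centred, the numbers $a_i:=\sup_x\mathbb E\,h(x,B_i)$ satisfy $\sum_ia_i\le5/2$.

**Effect of the dependence.** Let us set $W_0=0$, $W_i=B_1+\dots+B_i$ and
$$h_i=\mathbb E\big[h(W_{i-1},B_i)\mid B_1,\dots,B_{i-1}\big],\qquad R=\sum_{i=1}^p(h_i-a_i)_+.$$
The event $G=\{h_i>a_i\}$ and the vector $W_{i-1}$ are determined by $(B_1,\dots,B_{i-1})$. By (2.1) and the definition of $a_i$,
$$\mathbb E(h_i-a_i)_+=\mathbb E\big[\mathbf 1_G\,h(W_{i-1},B_i)\big]-a_i\mathbb P(G)\le4b\varepsilon.$$
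Since $0\le R\le4pb$, we obtain $\mathbb ER^2\le16(pb)^2\varepsilon$.

**Sum of the increments.** Let $\xi_i=U(W_i)-U(W_{i-1})$, so that $|\xi_i|\le\delta$. As $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{\xi_i/\delta}\mid B_1,\dots,B_{i-1}\big]\le1+h_i/\delta\le e^{h_i/\delta}.$$
By successive conditioning, $M:=\sum_i(\xi_i-h_i)$ satisfies $\mathbb Ee^{M/\delta}\le1$. The inequality $z_+^2\le e^z$, at $z=(M-1)/\delta$, then gives $\mathbb E(M-1)_+^2\le\delta^2e^{-1/\delta}$. Finally,
$$\|W_p\|\le U(W_p)=1+\sum_ih_i+M\le5+R+(M-1)_+.$$
Hence $(\|W_p\|-5)_+^2\le2R^2+2(M-1)_+^2$, and the lemma follows. □

### 3.2 Bound of the empirical process

From now on, $c$ denotes a positive constant which depends only on the parameters listed in Theorem 2.1 and may change from line to line. The spaces $H_m=F_0+\dots+F_m$ are finite dimensional and increasing, and $H_m\subset S_m$. Let us set
$$\nu_n(t)=\frac{(-1)^j}{n}\sum_{k=1}^n\Big(t^{(j)}(X_{k\Delta})-\mathbb E\,t^{(j)}(X_0)\Big),\qquad Z_m=\sup_{t\in H_m,\ \|t\|\le1}|\nu_n(t)|,$$
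and
$$v_m=8\beta_0\psi_jD_m^{2j+1}\frac\rho n,\qquad\text{where}\quad\rho=1\vee\frac1{\theta\Delta}.$$

**Lemma 3.2 : Sum of the deviations.** *Under Assumptions **M1**, **M2** and **S1**,*
$$\sum_{m\in\mathscr M_n}\mathbb E\big(Z_m-10\sqrt{v_m}\big)_+^2\le\frac cT.$$

*Proof.* Fix $m\in\mathscr M_n$ and write $D=D_m$, $v=v_m$ and $K=\psi_jD^{2j+1}$. Note that $K/(cT)\le v\le cK/T$.

Given an orthonormal basis $(\varphi_\lambda)$ of $H_m$, define $\Phi(x)=\sum_\lambda\varphi_\lambda^{(j)}(x)\varphi_\lambda\in H_m$. Then $\langle t,\Phi(x)\rangle=t^{(j)}(x)$ for $t\in H_m$, so $\|\Phi(x)\|^2\le K$ by Assumption **S1**. With $Y_k=\Phi(X_{k\Delta})-\mathbb E\Phi(X_0)$, we have
$$Z_m=\frac1n\Big\|\sum_{k=1}^nY_k\Big\|\qquad\text{and}\qquad\|Y_k\|\le2\sqrt K.$$

**Variances.** Let $u\in H_m$ with $\|u\|\le1$. Applying (2.1) to the functions $\langle\Phi(x),\Phi(y)\rangle$ and $u^{(j)}(x)u^{(j)}(y)$, we find that
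$$\mathbb E\langle Y_k,Y_l\rangle\qquad\text{and}\qquad\mathbb E\big[\langle u,Y_k\rangle\langle u,Y_l\rangle\big]$$
are both at most $2K\beta_X(|k-l|\Delta)$. By the Cauchy–Schwarz inequality and Assumption **S1**, the second one is also at most
$$\int_A(u^{(j)})^2f\le\|u^{(j)}\|_\infty\|u^{(j)}\|\,\|f\|\le cKD^{-1/2}.$$
It is therefore at most the geometric mean of these two bounds, $cKD^{-1/4}\beta_X(|k-l|\Delta)^{1/2}$.

By Assumption **M1** and a comparison with an integral,
$$\sum_{l\ge0}\beta_X(l\Delta)\le\beta_0\Big(1+\frac1{\theta\Delta}\Big)\le2\beta_0\rho\qquad\text{and}\qquad\sum_{l\ge0}\beta_X(l\Delta)^{1/2}\le c\rho.$$
For $J\subset\{1,\dots,n\}$, let $B_J=(n\sqrt v)^{-1}\sum_{k\in J}Y_k$. Summing the covariances over $k,l\in J$ gives
$$\mathbb E\|B_J\|^2\le\frac{|J|}n\qquad\text{and}\qquad\mathbb E\langle u,B_J\rangle^2\le cD^{-1/4}\frac{|J|}n.\tag{3.1}$$

**Choice of the blocks.** There exists $\eta\in(0,1/4]$ such that
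$$\beta_X(T^{1/2-\eta})\le cT^{-2}.$$
In the exponential case, take $\eta=1/4$. In the arithmetic case, take $\eta=\frac14\wedge\big(\frac12-\frac2{1+\theta}\big)$, which is positive because $\theta>3$.

Let $q=\lceil nT^{-1/2-\eta}\rceil$. Since $1\le T\le n$ and $T\le n\Delta$,
$$q\le n,\qquad q\le2nT^{-1/2-\eta},\qquad q\Delta\ge T^{1/2-\eta}.$$
Cut $\{1,\dots,n\}$ into consecutive intervals $J$ of length $q$, the last one being possibly shorter. There are at most $2n/q$ of them. As $D\le T$, each one satisfies
$$\|B_J\|\le b:=\frac{2q\sqrt K}{n\sqrt v}\le cT^{-\eta}\le cD^{-\eta}.\tag{3.2}$$

**Application of Lemma 3.1.** Two intervals whose ranks have the same parity are more than $q$ apart. By (3.1) and (3.2), Lemma 3.1 applies to the vectors $B_J$ of odd rank, and also to those of even rank, with
$$\delta=cD^{-\eta},\qquad\varepsilon=\beta_X(q\Delta)\le cT^{-2},\qquad(pb)^2\le16K/v.$$
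The sum of all the $B_J$ has norm $Z_m/\sqrt v$. By the triangle inequality,
$$\mathbb E\big(Z_m-10\sqrt v\big)_+^2\le4v\Big(2\delta^2e^{-1/\delta}+\frac{512K}{v}\varepsilon\Big)\le cD^{2j+1}\Big(\frac{e^{-D^\eta/c}}T+\frac1{T^2}\Big).$$
It remains to sum over $m$. The series $\sum_{D\ge1}D^{2j+1}e^{-D^\eta/c}$ converges, and $\sum_{D\le\mathscr D_n}D^{2j+1}\le\mathscr D_n^{2j+2}\le T$. □

### 3.3 Proofs of Theorems 2.1 and 2.2

For $t\in F_m$, $j$ integrations by parts give $(-1)^j\mathbb E\,t^{(j)}(X_0)=\langle t,g\rangle$. The boundary terms vanish by Assumption **S1**, because $f,\dots,f^{(j-1)}$ have integrable derivatives and are thus bounded. Hence
$$\gamma_n(t)=\|t-g\|^2-\|g\|^2-2\nu_n(t).$$
Fix $m\in\mathscr M_n$. The inequality $\gamma_n(\tilde g)+pen(\hat m)\le\gamma_n(\bar g_m)+pen(m)$ becomes
$$\|\tilde g-g\|^2\le\|\bar g_m-g\|^2+2\nu_n(\tilde g-\bar g_m)+pen(m)-pen(\hat m).$$
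Let $\mu=m\vee\hat m$. As $\tilde g-\bar g_m\in H_\mu$,
$$2\nu_n(\tilde g-\bar g_m)\le2Z_\mu\big(\|\tilde g-g\|+\|\bar g_m-g\|\big)\le\tfrac12\|\tilde g-g\|^2+\tfrac12\|\bar g_m-g\|^2+4Z_\mu^2.$$
Moreover, $4Z_\mu^2\le800v_\mu+8(Z_\mu-10\sqrt{v_\mu})_+^2$. By (2.2) with $\kappa=6400$,
$$800v_\mu\le pen(\mu)\le pen(m)+pen(\hat m).$$
Therefore
$$\|\tilde g-g\|^2\le3\|\bar g_m-g\|^2+4pen(m)+16\sum_{m'\in\mathscr M_n}\big(Z_{m'}-10\sqrt{v_{m'}}\big)_+^2,$$
and Lemma 3.2 yields
$$\mathbb E\|\tilde g-g\|^2\le3\|\bar g_m-g\|^2+4pen(m)+\frac cT.\tag{3.3}$$

On a compact set, $\bar g_m=g_m$, and Theorem 2.1 is proved.

On $\mathbb R$, Pythagoras' theorem and Assumption **S2** give
$$3\|\bar g_m-g\|^2\le3\|g_m-g\|^2+3c_gD_m/T.$$
Besides, $pen(m)\ge aD_m^{2j+1}/T$ with $a=\kappa\beta_0\psi_j/(1\vee\theta)$. If $j=0$, the term $3c_gD_m/T$ is at most $(3c_g/a)\,pen(m)$. If $j\ge1$, it is at most $pen(m)+T^{-1}\sup_{D\ge0}(3c_gD-aD^3)$. Inserting these bounds in (3.3) proves Theorem 2.2. □

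## A The constant in the remainder

We show that, whatever the universal constants $\kappa$ and $C$, Theorem 2.1 fails if $c$ may depend only on $j,\psi_j,\chi_j,\beta_0,\theta$. Take $j=1$, $A=[0,2]$, $\Delta=1$ and equality in (2.2).

**The process.** Let $f_0$ be a smooth density with support in $(0,1)$, symmetric about $1/2$. For an integer $D\ge1$, let $f(x)=Df_0(Dx)$. Set $X_t=Q(w_{t+1}-w_t)$, where $w$ is a Brownian motion and $Q$ maps the standard Gaussian law to the law with density $f$. Then $\beta_X(t)\le e^{1-t}$, and the observations are independent.

**The subspaces.** Let $L$ be a large integer. The space $S_0$ is spanned by the functions $f_0'(Dx-i)$, $0\le i<D$, so it contains $g$. Let $u$ be the function of norm $1$ proportional to $f_0(Dx)\cos\big(L^{3/2}(Dx-1/2)\big)$. By symmetry, $u$ is orthogonal to $S_0$. The space $S_1$ is spanned by $S_0$, $u$ and the functions $f_0(LD(x-1)-i)$, $0\le i<LD-D-1$, which vanish on $[0,1]$.

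Thus $D_0=D$ and $D_1=LD$. The spanning functions are orthogonal, and at most two of their supports contain any given point. Assumption **S1** therefore holds with $\psi_1$ independent of $L$ and $D$, and with $\chi_1$ depending only on $L$.

**The risk.** For $n$ large, both spaces belong to the collection, and $\gamma_n(\hat g_1)=\gamma_n(\hat g_0)-\nu_n(u)^2$. On the event $\{\nu_n(u)^2>pen(1)\}$, we have $\hat m=1$ and
$$\|\tilde g-g\|^2\ge\nu_n(u)^2>pen(1)=L^3pen(0).$$
The ratio $\operatorname{Var}(u'(X_0))/(LD)^3$ does not depend on $D$, and it tends to $\int f_0^3/\int f_0^2$ as $L\to\infty$. By the central limit theorem, for $n$ large, the event has probability at least some $p_0>0$ independent of $D$ and of the large integer $L$.

Fix $L$ such that $p_0L^3\ge C+1$. As $g_0=g$, inequality (2.3) forces $c\ge n\,pen(0)=\kappa e\psi_1D^3$, which is unbounded in $D$.
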